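\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}
\title{Spectral decomposition of $(\star,\epsilon)$-palindromic systems from incomplete eigendata, with an application to model updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral decomposition of a $(\star,\epsilon)$-palindromic quadratic system characterizes its standard pairs, and therefore requires complete eigendata. We extend it to incomplete data. First, for every degree and every minimal pair $(X,J)$ with $J$ nonsingular, we parametrize all palindromic polynomials having this invariant pair, and determine exactly when the leading coefficient can be nonsingular. Second, for degree two, we determine exactly when a prescribed matrix $J$ of order $2n$ and an arbitrary set of prescribed columns of $X$ can be completed to a standard pair. Both criteria involve a parameter matrix taken from an explicit linear space. Finally, we consider quadratic model updating with no spill-over. Suppose that the retained eigendata are given, the new eigenvectors are free, and the new eigenvalues avoid the $\star$-reciprocals of the retained ones. Then solvability is decidable in randomized polynomial time for three of the six palindromic classes, and is NP-hard for the other three.
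\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper is concerned with the $(\star,\epsilon)$-palindromic matrix polynomials
\begin{equation}\label{eq:P}
P(\lambda)=\sum_{i=0}^d\lambda^iA_i,\qquad A_i\in\K^{n\times n},\quad A_i^\star=\epsilon A_{d-i},
\end{equation}
where $d\ge1$, $\epsilon=\pm1$, and $(\K,\star)$ is $(\R,T)$, $(\C,T)$ or $(\C,H)$. This gives six classes. We call $P$ a \emph{system} if $A_d$ is nonsingular. The eigenvalues of a system are paired as $(\lambda,1/\lambda^\star)$. The quadratic case $\lambda^2A+\lambda Q+\epsilon A^\star$ occurs in models of rail vibration and of surface acoustic wave filters; see \cite{MMMM,ZWM} and their references.

A pair $(X,J)\in\K^{n\times k}\times\K^{k\times k}$ is \emph{minimal} if the matrix with block rows $X,XJ,\dots,XJ^{d-1}$ has rank $k$. A minimal pair is an \emph{invariant pair} of $P$ if $\sum_iA_iXJ^i=0$, and a \emph{standard pair} if in addition $k=dn$ \cite{GLR}. When $J$ is in Jordan form, the columns of $X$ are Jordan chains of $P$. In inverse problems, usually only part of a standard pair is prescribed. We study the following inverse eigenvalue problem, together with the model updating problem with no spill-over.

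\medskip
{\bf Problem (PIEP)} Given a minimal pair $(X,J)$ with $J$ nonsingular, find the systems of degree $d$ that have it as an invariant pair.

\medskip
{\bf Problem (PMUP)} Given a quadratic system with standard pair $([Y_1,Y_2],\diag(\Lambda_1,\Lambda_2))$ and a nonsingular matrix $\tilde\Lambda_1$ of the same order $p$ as $\Lambda_1$, find a quadratic system of the same class with standard pair $([\tilde Y_1,Y_2],\diag(\tilde\Lambda_1,\Lambda_2))$. All, some or none of the columns of $\tilde Y_1$ may be prescribed.
\medskip

Chu and Xu \cite{ChuXu} developed spectral decomposition as a tool for such problems in the real symmetric case. For palindromic quadratics, Zhao, Wang and Ma \cite[Theorem 2.2]{ZWM} prove the following; see also Cai and Qian \cite[Theorems 2.1 and 3.1]{CQ}. A minimal pair with $k=2n$ is a standard pair of a system if and only if some nonsingular $\Gamma$ satisfies
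\begin{equation}\label{eq:old}
\Gamma^\star=-\epsilon\Gamma,\qquad J\Gamma J^\star=\Gamma,\qquad X\Gamma X^\star=0,
\end{equation}
and the coefficients are then
\begin{equation}\label{eq:AQ}
A=(XJ\Gamma X^\star)^{-1},\qquad Q=-AXJ^2\Gamma X^\star A.
\end{equation}
Al-Ammari and Tisseur \cite{AT} treat structured standard triples in arbitrary degree, and Zhao, Yuan and Liu \cite{ZYL} give decompositions for symmetric and alternating structures. These characterizations concern complete pairs. At the other extreme, \cite{BM,DDMP} realize prescribed elementary divisors by $T$-palindromic polynomials, with no eigenvector prescribed.

Between these extremes, partial eigendata are treated in \cite{CKLX} for real symmetric quadratics, and \cite{CQ} gives an algorithm for the quadratic PIEP. Parametric solutions of the PMUP appear in \cite{CQ,ZCLP,ZWM}. Those of \cite{ZCLP} assume simple eigenvalues and $p<n$. Those of \cite[Theorem 4.2]{ZWM} keep the block of $\Gamma$ that belongs to $\Lambda_2$, although the PMUP does not require this, and they involve an inverse that need not exist. Section~\ref{sec:ex} shows that both points affect solvability. Our contributions are as follows.

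(1) The spectral decomposition is extended to invariant pairs with any number of columns, in any degree (Theorem~\ref{thm:dec}). This gives a necessary and sufficient condition for the PIEP (Theorem~\ref{thm:main}). The case $d=2$, $k=2n$ is the theorem of \cite{ZWM}.

(2) For $d=2$, a necessary and sufficient condition is given for completing $X$ when $J$ and an arbitrary set of columns of $X$ are prescribed (Theorem~\ref{thm:comp}). It needs no assumption on multiplicities or on separation of eigenvalues, and it covers every version of the PMUP.

(3) For the PMUP with $\tilde Y_1$ free and $\sigma(\tilde\Lambda_1)\cap\sigma(\Lambda_2^{-\star})=\emptyset$, solvability is shown to be decidable in randomized polynomial time in three classes and NP-hard in the other three (Theorem~\ref{thm:np}).

We write $\sigma(M)$ for the spectrum of $M$, and $F^\sim(\lambda)=F(1/\lambda^\star)^\star$ for a rational matrix $F$. The \emph{orthogonal case} is $(\star,\epsilon)=(T,-1)$. Let $B^\star=-\epsilon B$. If $\star=H$, then $\sig B$ is the signature of whichever of $B$ and ${\rm i}B$ is Hermitian. In the real orthogonal case it is the signature of $B$. In the other three classes we put $\sig B=0$. ``Almost all'' means all outside a set of measure zero.

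\section{The spectral decomposition}\label{sec:dec}

In this section we solve the PIEP. We begin with two lemmas on ranks.

\subsection{Preliminary lemmas}

We recall some standard facts. Consider a nondegenerate form $[x,y]=x^\star By$, $B^\star=-\epsilon B$, on a space of dimension $2m$. A subspace $L$ is \emph{isotropic} if $L\subseteq L^\perp$, and \emph{Lagrangian} if $L=L^\perp$. Lagrangians exist exactly when $\sig B=0$. Given a Lagrangian $L$, there are coordinates $\K^m\oplus\K^m$ in which
\begin{equation}\label{eq:chart}
[(x,y),(x',y')]=x^\star y'-\epsilon y^\star x',\qquad L=L_0,\quad\text{where } L_\Sigma:=\{(x,\Sigma x):x\in\K^m\}.
\end{equation}
The graph $L_\Sigma$ is Lagrangian exactly when $\Sigma^\star=\epsilon\Sigma$.

The Lagrangians form an analytic manifold, whose connected components we call \emph{families}. The Lagrangian graphs in \eqref{eq:chart} make up almost all of the family of $L$. There is one family, except in the orthogonal case with $m\ge1$, where there are two. In that case $L$ and $L'$ lie in the same family if and only if $\dim(L\cap L')\equiv m\pmod2$, and an isometry preserves the families if and only if its determinant is $1$. An analytic matrix function on a family, or on a vector space, attains its maximal rank almost everywhere.

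\begin{lemma}\label{lem:avoid}
Let $E$ be a subspace and $\mathcal F$ a family. For almost all $L\in\mathcal F$,
\begin{equation}\label{eq:avoid}
\dim(L\cap E)=\max\{0,\dim E-m\}.
\end{equation}
The only exception is in the orthogonal case, when $E$ is a Lagrangian that meets the members of $\mathcal F$ in odd dimension. Then $\dim(L\cap E)=1$ for almost all $L\in\mathcal F$.
\end{lemma}

\begin{proof}
Let $L\in\mathcal F$ minimize $\dim(L\cap E)$, as almost every $L$ does. Use \eqref{eq:chart} and fix $\Sigma=\epsilon\Sigma^\star$. For small real $t$ the space $L_{t\Sigma}\cap E$ has constant dimension, so it varies continuously. Hence each $(x,0)\in L\cap E$ is a limit of vectors $(x_t,t\Sigma x_t)\in E$. For $(y,0)\in L\cap E^\perp$ we obtain $ty^\star\Sigma x_t=0$, and therefore
\[
y^\star\Sigma x=0\qquad\text{for all }\Sigma=\epsilon\Sigma^\star.
\]
In the orthogonal case this makes $x$ and $y$ linearly dependent. In the other cases it forces $x=0$ or $y=0$.

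Since $L\cap E^\perp=(L+E)^\perp$, we have $\dim(L\cap E)-\dim(L\cap E^\perp)=\dim E-m$. So \eqref{eq:avoid} holds if either intersection is zero. If \eqref{eq:avoid} fails, then we are in the orthogonal case, the two intersections are the same line, and $\dim E=m$. Almost every $L$ then meets $E_0=E\cap E^\perp$ nontrivially, so \eqref{eq:avoid} fails for $E_0$ too. By what was just proved, $\dim E_0=m$. Thus $E=E_0$ is Lagrangian.
\end{proof}

Part (i) of the next lemma is known; see \cite{CJRW}.

\begin{lemma}\label{lem:corner}
Let
\[
C(\Sigma)=\begin{bmatrix}C_{11}+\Sigma&C_{12}\\C_{21}&C_{22}\end{bmatrix},\quad \Sigma\in\K^{m_1\times m_2},\qquad
r_1=\rank[C_{21},C_{22}],\quad r_2=\rank\begin{bmatrix}C_{12}\\C_{22}\end{bmatrix}.
\]

{\rm(i)} The maximal rank of $C(\Sigma)$ is $\min\{m_1+r_1,m_2+r_2\}$.

{\rm(ii)} If $m_1=m_2=m$, the maximum over $\Sigma=\epsilon\Sigma^\star$ is the same, with one exception, in which it is smaller by one. The exception is the orthogonal case with $r_1=r_2$, with $m-r_1+\rank C_{22}$ odd, and with $x_1^T(C_{11}x_1+C_{12}x_2)=0$ whenever $C_{21}x_1+C_{22}x_2=0$.
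\end{lemma}

\begin{proof}
Put $E=\{(x_1,-C_{11}x_1-C_{12}x_2):C_{21}x_1+C_{22}x_2=0\}$. Counting dimensions of kernels gives
\[
\dim E=m_2+r_2-r_1,\qquad \rank C(\Sigma)=m_2+r_2-\dim(E\cap L_\Sigma).
\]
For a generic unrestricted $\Sigma$ the last dimension is $\max\{0,\dim E-m_1\}$. This proves (i).

For (ii) apply Lemma~\ref{lem:avoid}. In the orthogonal case, the first and third conditions say that $E$ is Lagrangian. Every $L_\Sigma$ meets $L_\infty=0\oplus\K^m$ trivially. So a Lagrangian $E$ meets $L_\Sigma$ in odd dimension exactly when $E$ and $L_\infty$ lie in different families, that is, when $m-\dim(E\cap L_\infty)$ is odd. This number is the dimension of the projection of $E$ to the first factor, which is $m-r_1+\rank C_{22}$.
\end{proof}

\subsection{Decomposition by an invariant pair}

Let $(X,J)\in\K^{n\times k}\times\K^{k\times k}$ be minimal, with $J$ nonsingular. Define
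\[
K_0=\K^k,\qquad K_a=\bigcap_{i=0}^{a-1}\ker XJ^i,\qquad \rho_a=\dim K_a-\dim K_{a+1},
\]
so that $K_d=0$. Let the columns of $Z_a$ be a basis of $K_a$. For $B\in\K^{k\times k}$ and $a,b\ge0$ put $B^{(a,b)}=Z_a^\star BJ^{1-a}Z_b$, and let
\begin{equation}\label{eq:B}
\mathcal B(X,J)=\bigl\{B:\ J^\star BJ=B,\ \ B^\star=-\epsilon BJ^{2-d},\ \ B^{(a,b)}=0\ \text{ for } a+b=d\bigr\}.
\end{equation}
This is a real linear space, and its elements may be singular.

We use the chain basis associated with the observability indices of $(X,J)$; cf.\ \cite{Kailath}. The spaces $XJ^aK_a\subseteq\K^n$ decrease with $a$ and have dimension $\rho_a$. Choose a basis $w_1,\dots,w_n$ of $\K^n$ and integers $0\le\nu_i\le d$ such that $XJ^aK_a$ is spanned by the $w_i$ with $\nu_i>a$. If $\nu_i\ge1$, choose $g_i\in K_{\nu_i-1}$ with $XJ^{\nu_i-1}g_i=w_i$. Otherwise put $g_i=0$. The vectors $J^{\nu_i-a-1}g_i$ with $\nu_i>a$ form a basis of $K_a/K_{a+1}$. Hence
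\begin{equation}\label{eq:basis}
\{J^ug_i:\ 0\le u<\nu_i-a\}\quad\text{is a basis of }K_a.
\end{equation}
Let $G=[g_1,\dots,g_n]$. Let the $i$th column of $D$ be $w_i$ if $\nu_i=0$, and zero otherwise. Put
\[
W(\lambda)=D+X(\lambda I-J)^{-1}G,\qquad N(\lambda)=W(\lambda)^{-1}.
\]

\begin{lemma}\label{lem:N}
The inverse $N$ exists, and $N$, $(\lambda I-J)^{-1}GN$ and $NX(\lambda I-J)^{-1}$ are polynomials. The matrix $N(0)$ is nonsingular, and $N(\lambda)=\diag(\lambda^{\nu_i})(N_\infty+O(1/\lambda))$ at infinity, with $N_\infty$ nonsingular.
\end{lemma}

\begin{proof}
The $i$th column of $W$ is $\lambda^{-\nu_i}(w_i+O(1/\lambda))$. This gives the existence of $N$ and its behavior at infinity. Since $\sum_i\nu_i=k$, the polynomial
\[
\det\begin{bmatrix}\lambda I-J&-G\\X&D\end{bmatrix}=\det(\lambda I-J)\det W(\lambda)
\]
has a finite nonzero limit at infinity, so it is a nonzero constant. The block matrix therefore has a polynomial inverse, and the three listed matrices are blocks of this inverse up to sign. Also $\det N$ is a nonzero constant multiple of $\det(\lambda I-J)$.
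\end{proof}

For $B$ with $J^\star BJ=B$, define
\[
\gamma(t)=G^\star BJ^{1-t}G,\qquad t\in\mathbb Z.
\]
In the bases \eqref{eq:basis}, the entries of $B^{(a,b)}$ are
\begin{equation}\label{eq:entries}
\gamma_{ij}(a+u-v),\qquad 0\le u<\nu_i-a,\quad 0\le v<\nu_j-b.
\end{equation}
Taking $a=b=0$ shows that $\gamma$ determines $B$. Since $\gamma(t)^\star=G^\star B^\star J^{t-1}G$, the last two conditions in \eqref{eq:B} are equivalent to
\begin{equation}\label{eq:gamma}
\gamma(t)^\star=-\epsilon\gamma(d-t)\ \text{ for all }t,\qquad \gamma_{ij}(t)=0\ \text{ for } d-\nu_j<t<\nu_i.
\end{equation}
Let $\mathcal W$ be the space of arrays of scalars $\omega_{ij}(t)\in\K$, indexed by $1\le i,j\le n$ and $\nu_i\le t\le d-\nu_j$, that satisfy $\omega_{ij}(t)^\star=\epsilon\,\omega_{ji}(d-t)$.

\begin{theorem}\label{thm:dec}
Let $(X,J)$ be minimal, with $J$ nonsingular. The polynomials \eqref{eq:P} with invariant pair $(X,J)$ correspond bijectively to the pairs $(B,\omega)\in\mathcal B(X,J)\times\mathcal W$ through $P=N^\sim FN$, where
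\begin{equation}\label{eq:F}
F_{ij}(\lambda)=\lambda^{\nu_i}g_i^\star BJ^{2-\nu_i}(J-\lambda I)^{-1}g_j+\sum_{t=\nu_i}^{d-\nu_j}\Bigl(\omega_{ij}(t)-\tfrac12\gamma_{ij}(t)\Bigr)\lambda^t.
\end{equation}
The matrix $B$, called the \emph{parameter matrix} of $P$, is
\begin{equation}\label{eq:BP}
B=\sum_{u,v\ge0,\ u+v<d}(J^{-\star})^uX^\star A_{u+v+1}XJ^v.
\end{equation}
\end{theorem}

The matrix \eqref{eq:BP} is a coupling matrix in the sense of two-sided interpolation theory \cite{BGR}. The idea of dividing out the prescribed zeros on both sides also comes from that theory.

\begin{proof}
(Necessity) Let $\hat J=J^{-\star}$ and define $B$ by \eqref{eq:BP}. Applying $\star$ to $\sum_iA_iXJ^i=0$ gives $\sum_i\hat J^iX^\star A_i=0$. By these two identities the sum $\hat JB-BJ$ telescopes to zero, so $J^\star BJ=B$.

Put $F=W^\sim PW$. We have $W^\sim=D^\star+\lambda G^\star\hat J(\hat J-\lambda I)^{-1}X^\star$. The matrix $(\hat J-\lambda I)^{-1}X^\star P(\lambda)$ is a polynomial, and
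\[
P(\lambda)X(\lambda I-J)^{-1}=\sum_{u+v<d}\lambda^uA_{u+v+1}XJ^v.
\]
Modulo polynomials, $\lambda^u(\hat J-\lambda I)^{-1}$ equals $(\hat J-\lambda I)^{-1}\hat J^u$. It follows that
\begin{equation}\label{eq:pp}
F(\lambda)-G^\star BJ^2(J-\lambda I)^{-1}G\quad\text{is a polynomial.}
\end{equation}
Let $f^0(t)$ and $f^\infty(t)$ be the coefficients of $\lambda^t$ in the expansions of $F$ at $0$ and at $\infty$. We obtain
\begin{gather}
f^0(t)-f^\infty(t)=\gamma(t),\label{eq:f1}\\
f^0_{ij}(t)=0\ \text{ for }t<\nu_i,\qquad f^\infty_{ij}(t)=0\ \text{ for }t>d-\nu_j,\label{eq:f2}\\
f^0(t)^\star=\epsilon f^\infty(d-t).\label{eq:f3}
\end{gather}
Here \eqref{eq:f1} follows from \eqref{eq:pp}. For \eqref{eq:f2}, note that column $j$ of $W$ is bounded at $0$ and is $O(\lambda^{-\nu_j})$ at $\infty$. Equation \eqref{eq:f3} expresses $F^\sim=\epsilon\lambda^{-d}F$, which $F$ inherits from $P$.

These relations imply \eqref{eq:gamma}, so $B\in\mathcal B(X,J)$. By \eqref{eq:f3}, the entries of $\frac12(f^0+f^\infty)$ with $\nu_i\le t\le d-\nu_j$ form an element $\omega\in\mathcal W$. The first term of \eqref{eq:F} has the expansion $\sum_{t\ge\nu_i}\gamma_{ij}(t)\lambda^t$ at $0$. Comparing expansions at $0$ now gives \eqref{eq:F}.

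(Sufficiency) Given $(B,\omega)$, define $F$ by \eqref{eq:F}. Then \eqref{eq:pp}, \eqref{eq:f1} and the first half of \eqref{eq:f2} hold. The second half follows from \eqref{eq:f1} and \eqref{eq:gamma}.

We check the identity $f^0_{ij}(t)^\star=\epsilon f^\infty_{ji}(d-t)$. For $t<\nu_i$ both sides vanish. For $t>d-\nu_j$ it reads $\gamma_{ij}(t)^\star=-\epsilon\gamma_{ji}(d-t)$. For the remaining $t$ it follows from $f^0=\omega+\frac12\gamma$ and $f^\infty=\omega-\frac12\gamma$. Thus $F^\sim=\epsilon\lambda^{-d}F$, and $P=N^\sim FN$ has the same symmetry.

By \eqref{eq:pp} and Lemma~\ref{lem:N}, $FN$ is a polynomial. Hence $P$ and $N^\sim F=\epsilon\lambda^d(FN)^\sim$ are Laurent polynomials. Row $i$ of $N$ has degree $\nu_i$, so \eqref{eq:f2} shows that $P$ is a polynomial of degree at most $d$. Furthermore,
\[
PX(\lambda I-J)^{-1}=(N^\sim F)\,NX(\lambda I-J)^{-1}
\]
is a Laurent polynomial with no pole at $0$. Its strictly proper part $(\sum_iA_iXJ^i)(\lambda I-J)^{-1}$ therefore vanishes, so $(X,J)$ is an invariant pair. Finally, $P$ determines $F$, which determines $\gamma$, $B$ and $\omega$.
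\end{proof}

We can now decide when the leading coefficient is nonsingular.

\begin{theorem}\label{thm:main}
Let $(X,J)\in\K^{n\times k}\times\K^{k\times k}$ be minimal, with $J$ nonsingular. It is an invariant pair of a system of degree $d$ if and only if some $B\in\mathcal B(X,J)$ satisfies the following two conditions.
\begin{itemize}
\item[\rm(R)] $\rank B^{(a,b)}\ge\rho_a+\rho_b-n$ for all $a,b\ge0$ with $a+b=d-1$.
\item[\rm(O)] In the orthogonal case with $d=2h$, let $\hat B=BJ^{1-h}$. If equality holds in {\rm(R)} at both $(h,h-1)$ and $(h-1,h)$, and the symmetric form $\hat B$ vanishes on $M=\{x\in K_{h-1}:Z_h^T\hat Bx=0\}$, then $\rank(Z_h^T\hat BJZ_h)\equiv n\pmod 2$.
\end{itemize}
If $B$ satisfies these conditions, almost every $\omega$ in Theorem~\ref{thm:dec} gives a system. If it does not, no $\omega$ gives one.
\end{theorem}

\begin{proof}
Fix $B\in\mathcal B(X,J)$. By Lemma~\ref{lem:N}, $A_d=N(0)^\star CN_\infty$, where
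\[
C_{ij}=f^\infty_{ij}(d-\nu_j)=\begin{cases}-\gamma_{ij}(d-\nu_j),&\nu_i+\nu_j>d,\\[2pt] \omega_{ij}(d-\nu_j)-\frac12\gamma_{ij}(d-\nu_j),&\nu_i+\nu_j\le d.\end{cases}
\]
We must decide whether $C$ is nonsingular for some $\omega$. It is then nonsingular for almost every $\omega$.

Put $\rho_{-1}=n$. For $-1\le a,b\le d$, let $C[a,b]$ be the $\rho_a\times\rho_b$ submatrix with $\nu_i>a$ and $\nu_j>b$, and set
\[
\delta(a,b)=\max_\omega\rank C[a,b]-\rho_a-\rho_b.
\]
The question is whether $\delta(-1,-1)\ge-n$.

Let $a+b=d-1$. If $a=-1$ or $b=-1$, then $\delta(a,b)=-n$. Otherwise, by \eqref{eq:gamma}, an entry \eqref{eq:entries} can be nonzero only for $u=0$ and $v=\nu_j-b-1$. So $B^{(a,b)}$ is $-C[a,b]$ with zero rows and columns inserted. Thus (R) says that $\delta\ge-n$ on the line $a+b=d-1$.

Now let $a+b\le d-2$, and consider the corner block of $C[a,b]$ given by $\nu_i=a+1$, $\nu_j=b+1$. Its parameter $\omega_{ij}(d-\nu_j)$ is tied only to $\omega_{ji}(\nu_j)$. The latter occurs in $C$ only if $\nu_i+\nu_j=d$, and then at position $(j,i)$. That position lies in $C[a,b]$ only if $a=b$. Hence the corner can be varied arbitrarily while the rest of $C[a,b]$ stays fixed, unless $d=2h$ and $a=b=h-1$. In that case it can be varied by exactly the matrices $\Sigma=\epsilon\Sigma^\star$.

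The ranks of $C[a+1,b]$ and $C[a,b+1]$ are simultaneously maximal for almost all $\omega$. Lemma~\ref{lem:corner} therefore gives
\begin{equation}\label{eq:rec}
\delta(a,b)=\min\{\delta(a+1,b),\delta(a,b+1)\},
\end{equation}
except that $\delta(h-1,h-1)$ is smaller by one when the exception in that lemma occurs. If it does not occur, iterating \eqref{eq:rec} shows that (R) is necessary and sufficient. If it occurs, we need in addition that $\delta(h,h-1)=\delta(h-1,h)$ be greater than $-n$.

It remains to identify this additional requirement with (O). So consider the orthogonal case with $d=2h$, and assume equality in (R) at $(h,h-1)$ and $(h-1,h)$. By \eqref{eq:B}, $\hat B$ is symmetric and $J$-invariant, and it vanishes on $K_h$ and hence on $JK_h$. Partition $C[h-1,h-1]$ as in Lemma~\ref{lem:corner}, with $m=\rho_{h-1}-\rho_h$ and $\Sigma_{ij}=\omega_{ij}(h)$. To a vector $x=(x_1,x_2)$ with entries $x^{(j)}$ associate
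\[
\xi=\sum_{\nu_j\ge h}x^{(j)}J^{\nu_j-h}g_j\in K_{h-1}.
\]
By the description of $B^{(h,h-1)}=Z_h^T\hat BZ_{h-1}$ above, this identifies $\ker[C_{21},C_{22}]$ with $M/K_h$.

We have $\gamma_{ij}(d-\nu_j)=g_i^T\hat BJ^{\nu_j-h}g_j$, and the terms of $\xi$ with $\nu_j>h$ lie in $JK_h$. Consequently
\[
2x_1^T(C_{11}x_1+C_{12}x_2)=-\xi^T\hat B\xi.
\]
So the third condition in the exception of Lemma~\ref{lem:corner} says that $\hat B$ vanishes on $M$. Restricting the rows of $B^{(h-1,h)}$ to $K_h$ gives $\rank C_{22}=\rank(Z_h^T\hat BJZ_h)$. Finally, $r_1=r_2=\rho_{h-1}+\rho_h-n$, so $m-r_1\equiv n\pmod2$. Thus the exception occurs exactly when (O) fails.
\end{proof}

If the prescribed spectrum contains no reciprocal pair, the parameter matrix drops out.

\begin{corollary}\label{cor:free}
In Theorem~\ref{thm:main}, suppose that $\sigma(J)\cap\sigma(J^{-\star})=\emptyset$. Then the PIEP is solvable if and only if $\rho_a+\rho_{d-1-a}\le n$ for $0\le a<d$, with strict inequality at $a=d/2$ in the orthogonal case with $d$ even and $n$ odd.
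\end{corollary}

\begin{proof}
The equation $J^{-\star}B=BJ$ forces $B=0$.
\end{proof}

\begin{remark}\label{rem:old}
Let $d=2$ and $k=2n$. Then all $\nu_i=2$, so there is no parameter $\omega$. For $B\in\mathcal B(X,J)$, the space $\K^{2n}=K_1\oplus JK_1$ is a sum of two isotropic subspaces. So (R) holds exactly when $Z_1^\star BJZ_1$ is nonsingular, that is, when $B$ is nonsingular, and (O) is then automatic.

Thus the systems with standard pair $(X,J)$ correspond to the nonsingular $B$ with $B^\star=-\epsilon B$ and $J^\star BJ=B$ for which $\ker X$ is Lagrangian. With $\Gamma=B^{-1}$ we have $(\ker X)^\perp=\operatorname{range}(\Gamma X^\star)$, so this is \eqref{eq:old}.
\end{remark}

\section{Completion of a standard pair}\label{sec:comp}

In Section~\ref{sec:dec} the unprescribed eigenvalues were free. From now on $d=2$, and the whole nonsingular matrix $J\in\K^{2n\times2n}$ is prescribed.

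Let $U\subseteq\K^{2n}$ be any subspace, not necessarily $J$-invariant, and let $X_0:U\to\K^n$ be linear. A \emph{completion} is a matrix $X$ with $X|_U=X_0$ such that $(X,J)$ is a standard pair of a system. Prescribing columns of $X$ is the case of a coordinate subspace $U$. Let $K=\ker X_0$ and $s=\dim K$, and let the columns of $Z$ be a basis of $K$.

\begin{theorem}\label{thm:comp}
A completion exists if and only if there is a nonsingular $B\in\K^{2n\times2n}$ with
\begin{equation}\label{eq:lin}
B^\star=-\epsilon B,\qquad J^\star BJ=B,\qquad Z^\star BZ=0
\end{equation}
for which the following hold, with orthogonality taken with respect to $B$.
\begin{itemize}
\item[\rm(C1)] $\rank[Z,JZ]=2s$ and $\sig B=0$. If $\star=T$, then $\det J=\epsilon^n$.
\item[\rm(C2)] $\dim(U\cap K^\perp)\le n$.
\item[\rm(C3)] $\dim\{x\in K^\perp:(J-\mu I)x\in K\}\le n-s$ for every $\mu$ with $\mu\mu^\star=1$.
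\item[\rm(C4)] In the orthogonal case, if $U\cap K^\perp$ is Lagrangian, then every Lagrangian $M\supseteq K$ of $\C^{2n}$ with $\dim(M\cap U)\not\equiv n\pmod2$ contains a vector $x$ with $\rank[Z,x,JZ,Jx]=2s+2$. Real subspaces are complexified here.
\end{itemize}
These matrices $B$ are exactly the parameter matrices of the systems obtained from completions.
\end{theorem}

\begin{proof}
A pair $(X,J)$ is minimal exactly when $\ker X\cap J^{-1}\ker X=0$. By Remark~\ref{rem:old}, the kernel $L$ of a completion with parameter matrix $B$ is a Lagrangian with
\begin{equation}\label{eq:L}
L\cap U=K,\qquad L\cap J^{-1}L=0.
\end{equation}
Conversely, let $B$ be nonsingular and satisfy \eqref{eq:lin}, and let $L$ be such a Lagrangian. The injection $U/K\to\K^n$ induced by $X_0$ extends to an isomorphism $\K^{2n}/L\to\K^n$, and this defines a completion with parameter matrix $B$. So we must decide when \eqref{eq:L} is solvable.

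(Necessity) The inclusion $K\subseteq L$ gives $Z^\star BZ=0$ and $\rank[Z,JZ]=2s$. The existence of $L$ gives $\sig B=0$. For $\star=T$ we have $\det J=\det(\epsilon A^{-1}A^T)=\epsilon^n$.

The space $K^\perp$ has dimension $2n-s$ and contains $L$. The spaces in (C2) and (C3) lie in $K^\perp$, and they meet $L$ in $K$ and in $0$, respectively. This proves both inequalities.

In (C4), the Lagrangians $M$ and $U\cap K^\perp$ lie in different families, so $\dim(L\cap M)\not\equiv s\pmod2$. Hence there is $x\in(L\cap M)\setminus K$. It has the required property because $L\cap JL=0$.

(Sufficiency) Let $m=n-s$. If $m=0$, take $L=K$. Assume $m\ge1$. The Lagrangians containing $K$ correspond to the Lagrangians of $V=K^\perp/K$, which has dimension $2m$ and signature zero. A bar denotes the image in $V$.

If $\K=\R$, each family of complex Lagrangians of $V$ contains a real one, and by \eqref{eq:chart} the real ones are Zariski dense in it. Since \eqref{eq:L} is a Zariski open condition, we may assume $\K=\C$.

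(1) \emph{Reduction to a relation on $V$.} Put
\[
R=\{(\bar x,\overline{Jx}):x\in K^\perp\cap J^{-1}K^\perp\}\subseteq V\oplus V.
\]
Since $K\cap J^{-1}K=0$, the parametrization by $x$ is injective and $\dim R=2m$. Moreover,
\begin{equation}\label{eq:iso}
[u,u']=[v,v']\qquad\text{for }(u,v),(u',v')\in R.
\end{equation}
For a Lagrangian $\mathcal L=\bar L$ of $V$, the space $R_{\mathcal L}=R\cap(\mathcal L\oplus\mathcal L)$ is isomorphic to $L\cap J^{-1}L$. In the orthogonal case its dimension is even, because $\det J=(-1)^n$. Let $U_0=(U\cap K^\perp)/K$, so that $\dim U_0\le m$ by (C2). We need $\mathcal L\cap U_0=0$ and $R_{\mathcal L}=0$.

(2) \emph{The eigenvectors of $R$.} Let
\[
E_\mu=\{u:(u,\mu u)\in R\},\qquad E_\infty=\{u:(0,u)\in R\},\qquad \mathcal E=\bigcup_{\mu\in\C\cup\{\infty\}}E_\mu.
\]
The cone $\mathcal E$ is Zariski closed, since it is defined by $\dim(R+(\C u\oplus\C u))<2m+2$. By \eqref{eq:iso}, $E_\mu\perp E_{\mu'}$ unless $\mu'=1/\mu^\star$. So $E_\mu$ is isotropic unless $\mu\mu^\star=1$, and in that case it is the image of the space in (C3). Thus $\dim E_\mu\le m$ for all $\mu$.

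Choose a finite set $\Omega$ that minimizes the dimension of $S=\sum_{\mu\notin\Omega}E_\mu$. Omitting one more summand does not change $S$. Hence $S\perp E_\mu$ for every $\mu$, and in particular $S$ is isotropic. We have
\begin{equation}\label{eq:cover}
\mathcal E\subseteq S\cup\bigcup_{\mu\in\Omega}E_\mu.
\end{equation}

(3) \emph{In some family $\mathcal F$, almost every Lagrangian meets $U_0$ and $\mathcal E$ only in $0$.} Outside the orthogonal case this follows from \eqref{eq:cover} and Lemma~\ref{lem:avoid}. In the orthogonal case, call a Lagrangian of $V$ \emph{critical} if it equals $U_0$ or is contained in $\mathcal E$. We claim that all critical Lagrangians lie in one family.

If $\bar x\in\mathcal E$ is nonzero, then $K+\C x$ meets its image under $J$ nontrivially, so $\rank[Z,x,JZ,Jx]<2s+2$. Hence, when $U_0$ is Lagrangian, (C4) puts every Lagrangian contained in $\mathcal E$ in the family of $U_0$.

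Next take two distinct Lagrangians contained in $\mathcal E$. By \eqref{eq:cover}, each equals $S$ or some $E_\mu$. They are not orthogonal to each other, so they are $E_\mu$ and $E_{1/\mu}$ with $\mu\ne1/\mu$. The two corresponding $m$-dimensional subspaces of $R$ then span $R$. Therefore, for every Lagrangian $\mathcal L$,
\[
\dim R_{\mathcal L}=\dim(\mathcal L\cap E_\mu)+\dim(\mathcal L\cap E_{1/\mu}).
\]
The left side is even, so $E_\mu$ and $E_{1/\mu}$ lie in the same family. This proves the claim.

Choose $\mathcal F$ so that its members meet all critical Lagrangians in even dimension. By Lemma~\ref{lem:avoid}, almost every $\mathcal L\in\mathcal F$ meets $U_0$ and each $E_\mu$, $\mu\in\Omega$, trivially. The same holds for $S$, unless $S$ is a Lagrangian that meets the members of $\mathcal F$ in odd dimension.

In that event $S$ is not critical, so there is $u\in S\setminus\mathcal E$. Any Lagrangian that meets $S$ exactly in $\C u$ belongs to $\mathcal F$, and it meets the closed cone $S\cap\mathcal E$ only in $0$. The last condition is Zariski open, so it holds almost everywhere on $\mathcal F$.

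(4) \emph{Conclusion.} Almost every $\mathcal L\in\mathcal F$ has the property in (3) and also minimizes $\dim R_{\mathcal L}$ on $\mathcal F$. Fix such an $\mathcal L$, and identify it with $\C^m$ by \eqref{eq:chart}. For $\Sigma=\epsilon\Sigma^\star$ and small real $t$, the space $R_{L_{t\Sigma}}$ has constant dimension and varies continuously. Apply \eqref{eq:iso} to one element of $R_{\mathcal L}$ and one of $R_{L_{t\Sigma}}$, divide by $t$, and let $t\to0$. This gives
\begin{equation}\label{eq:tan}
u^\star\Sigma u'=v^\star\Sigma v'\qquad\text{for all }(u,v),(u',v')\in R_{\mathcal L}\text{ and all }\Sigma=\epsilon\Sigma^\star.
\end{equation}
Suppose that $R_{\mathcal L}\ne0$. Outside the orthogonal case, \eqref{eq:tan} gives $uu^\star=vv^\star$. For $(u,v)\neq0$ this means $u\ne0$ and $v=\mu u$, so $u\in\mathcal L\cap\mathcal E$, contrary to (3).

In the orthogonal case $R_{\mathcal L}$ has even dimension, so it contains independent elements $(u,v)$ and $(u',v')$. By \eqref{eq:tan}, $u\wedge u'=v\wedge v'$. If $u,u'$ are dependent, a combination of the two elements gives a nonzero vector in $\mathcal L\cap E_\infty$. Otherwise $u\mapsto v$, $u'\mapsto v'$ defines an endomorphism of a plane in $\mathcal L$, and its eigenvectors lie in $\mathcal E$. Both alternatives contradict (3). Hence $R_{\mathcal L}=0$.
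\end{proof}

The proof shows that almost every Lagrangian in a suitable family works. Hence the following algorithm succeeds with probability one in exact arithmetic.

\begin{algorithm}[h]
\caption{Completing a standard pair.}
\begin{algorithmic}
\STATE {\bf Input}: $J$, $X_0$, and a matrix $B$ satisfying the conditions of Theorem~\ref{thm:comp}.
\STATE {\bf Output}: A completion $X$ and the coefficients $A$, $Q$.
\STATE {\bf 1.} For each family of Lagrangians of $K^\perp/K$, choose coordinates \eqref{eq:chart} and a Gaussian random matrix $\Sigma=\epsilon\Sigma^\star$.
\STATE {\bf 2.} Lift each $L_\Sigma$ to $\K^{2n}$, and keep a lift $L$ that satisfies \eqref{eq:L}.
\STATE {\bf 3.} Extend $X_0$ to a matrix $X$ with kernel $L$, and compute $A$, $Q$ by \eqref{eq:AQ} with $\Gamma=B^{-1}$.
\end{algorithmic}
\end{algorithm}

\section{Solvability of PMUP}\label{sec:pmup}

Theorem~\ref{thm:comp} applies to every version of the PMUP. Take $J=\diag(\tilde\Lambda_1,\Lambda_2)$, and let $U$ correspond to the columns of $Y_2$ and the prescribed columns of $\tilde Y_1$. In this section we assume that
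\begin{equation}\label{eq:sep}
\tilde Y_1\text{ is free}\qquad\text{and}\qquad\sigma(\tilde\Lambda_1)\cap\sigma(\Lambda_2^{-\star})=\emptyset.
\end{equation}
The updated system is allowed to have any parameter matrix on the retained pair $(Y_2,\Lambda_2)$.

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:pmup}
Under \eqref{eq:sep}, the PMUP is solvable if and only if there are a nonsingular $B_1$ with $B_1^\star=-\epsilon B_1$ and $\tilde\Lambda_1^\star B_1\tilde\Lambda_1=B_1$, and a nonsingular $B_2\in\mathcal B(Y_2,\Lambda_2)$, such that
\begin{itemize}
\item[\rm(i)] $\sig B_1+\sig B_2=0$, and $\det\tilde\Lambda_1=\det\Lambda_1$ if $\star=T$;
\item[\rm(ii)] $\rank(\tilde\Lambda_1-\mu I)+\rank\bigl(Y_2(\Lambda_2-\mu I)B_2^{-1}Y_2^\star\bigr)\ge n$ for each $\mu\in\sigma(\tilde\Lambda_1)$ with $\mu\mu^\star=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:comp} with $U=0\oplus\K^{2n-p}$ and $K=0\oplus\ker Y_2$. Let $r=\rank Y_2\le n$, so that $s=2n-p-r$. By \eqref{eq:sep}, the nonsingular solutions of \eqref{eq:lin} are the matrices $\diag(B_1,B_2)$ with blocks as in the statement. The original system gives $\rank[Z,JZ]=2s$, and for $\star=T$ it gives $\det\Lambda_1\det\Lambda_2=\epsilon^n$. So (C1) is (i).

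The space $U\cap K^\perp=0\oplus\operatorname{range}(B_2^{-1}Y_2^\star)$ has dimension $r$, so (C2) holds. Its orthogonal complement in $U$ is $K$. If it is Lagrangian, it therefore equals $K$, and (C4) is vacuous.

The space in (C3) has dimension
\[
p-\rank(\tilde\Lambda_1-\mu I)+r-\rank\bigl(Y_2(\Lambda_2-\mu I)B_2^{-1}Y_2^\star\bigr),
\]
so the inequality in (C3) is the one in (ii). If $\mu\notin\sigma(\tilde\Lambda_1)$, this space lies in $U\cap K^\perp$ and meets $K$ trivially. Its dimension is then at most $r-s\le n-s$, so such $\mu$ impose no condition.
\end{proof}

\subsection{Complexity of PMUP}

In the next theorem the input consists of $A$, $Q$, the partitioned standard pair and $\tilde\Lambda_1$, all with entries in $\K\cap\mathbb Q({\rm i})$.

\begin{theorem}\label{thm:np}
Consider the problem of deciding whether the PMUP is solvable under \eqref{eq:sep}.

{\rm(1)} For real or complex $T$-palindromic systems, and for complex $T$-anti-palindromic systems, it can be decided in randomized polynomial time with one-sided error.

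{\rm(2)} For $H$-palindromic, $H$-anti-palindromic and real $T$-anti-palindromic systems it is NP-hard, even if the original and new eigenvalues are all simple and mutually distinct.
\end{theorem}

\begin{proof}
(1) In these classes there is no signature condition. Check the determinant condition directly, and compute bases of the two linear spaces containing $B_1$ and $B_2$. Suppose the problem is solvable. Then the remaining conditions of Theorem~\ref{thm:pmup} hold wherever a certain nonzero polynomial of degree $O(n^2)$ in the coordinates does not vanish. This polynomial is the product of $\det B_1$, $\det B_2$ and at most two minors of the matrices $Y_2(\Lambda_2\mp I)\operatorname{adj}(B_2)Y_2^T$.

By the Schwartz--Zippel lemma \cite{Schwartz}, random integer coordinates from a range of size $O(n^2)$ satisfy the conditions with probability at least $1/2$. The conditions can be checked exactly in polynomial time.

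(2) We reduce from positive one-in-three satisfiability, which is NP-complete \cite[Problem LO4]{GJ}. An instance has $c$ clauses, each a set of three variables. It asks for a truth assignment with exactly one true variable in each clause. We assume that every variable occurs.

\emph{A sign problem.} Add $c$ copies of one clause on three new variables, and let $v$ be the total number of variables. Consider the real equations
\begin{equation}\label{eq:t}
\sum_{x\in\kappa}t_x=0\qquad\text{for each of the $2c$ clauses }\kappa.
\end{equation}
Call a solution \emph{full} if no $t_x$ is zero, and put $\tau(t)=\sum_\kappa\sum_{x\in\kappa}\sign t_x$.

For a full solution each clause contributes $\pm1$ to $\tau$, and the added clauses contribute equally. If $\tau(t)=0$, then for $t$ or for $-t$ every original clause has exactly one negative variable, so the instance is satisfiable. Conversely, given a satisfying assignment, put $t_x=-2$ on true variables, $t_x=1$ on false ones, and $2,-1,-1$ on the new ones. This is a full solution with $\tau(t)=0$.

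Linear algebra decides in polynomial time whether a full solution exists, and finds a rational one if so. If none exists, the instance is unsatisfiable. We may thus assume that a full rational solution $t^0$ is known.

\emph{Encoding by diagonal forms.} Let $s=2c+v$, and label the standard basis of $\R^s$ as $e_\kappa$ and $f_x$. Suppose that $x$ occurs in $r_x$ clauses. In the span of $f_x$ and the $e_\kappa$ with $\kappa\ni x$, take the Householder reflection along $(r_x+1)f_x+\sum_{\kappa\ni x}e_\kappa$. Its columns $z_{x,0},\dots,z_{x,r_x}$ are a rational orthonormal basis of that span, and none of them is orthogonal to $f_x$.

Let $Z$ have as rows all the $z_{x,j}^T$ and all the $f_x^T$. It has rank $s$ and $k=6c+2v$ rows. For a real diagonal matrix $B_2$ with corresponding entries $b_{x,j}$ and $b_x$,
\[
Z^TB_2Z=\sum_x\Bigl(\sum_jb_{x,j}z_{x,j}z_{x,j}^T+b_xf_xf_x^T\Bigr).
\]
This matrix maps $f_x$ to $\sum_j(b_{x,j}+b_x)(z_{x,j}^Tf_x)z_{x,j}$. That vector vanishes exactly when all $b_{x,j}$ equal $t_x:=-b_x$. The summand for $x$ is then $t_x\sum_{\kappa\ni x}e_\kappa e_\kappa^T$.

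Hence the real diagonal solutions of $Z^TB_2Z=0$ are matrices $B_2(t)$ indexed by the solutions of \eqref{eq:t}. The matrix $B_2(t)$ is nonsingular exactly when $t$ is full, and its signature is then $\sum_xr_x\sign t_x=\tau(t)$.

\emph{The original system.} Take $(\star,\epsilon)=(H,-1)$, $p=k-2s=2c$ and $n=s+p$, so that $k+p=2n$. Let $K=\operatorname{range}Z$. Using the form $B_2(t^0)$, compute mutually orthogonal rational vectors $u_1,\dots,u_p$ that span a complement of $K$ in $K^\perp$. Set
\[
B=\diag\bigl(-u_1^TB_2(t^0)u_1,\dots,-u_p^TB_2(t^0)u_p,\ B_2(t^0)\bigr).
\]
This is a nonsingular diagonal matrix. The span $L$ of $0\oplus K$ and the vectors $(e_j,u_j)$, where $e_j$ is the $j$th unit vector of $\C^p$, is a Lagrangian for $B$. Let $X=[Y_1,Y_2]$ be a rational $n\times2n$ matrix with kernel $L$. Then $\ker Y_2=K$.

With $\eta_j=\sign B_{jj}$, let
\[
J=\diag(\Lambda_1,\Lambda_2)=\diag\Bigl(\frac{j+{\rm i}\eta_j}{j-{\rm i}\eta_j}\Bigr)_{j=1}^{2n}.
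\]
Its entries are nonreal and unimodular, with distinct real parts. We have $J^HBJ=B$, and $\operatorname{Im}(x^HBJx)>0$ for all $x\neq0$. Hence $L\cap J^{-1}L=0$. By Remark~\ref{rem:old}, $(X,J)$ is a standard pair of a system, given by \eqref{eq:AQ}. All these steps take polynomial time.

\emph{The update.} Let $\tilde\Lambda_1=\diag(2,\frac12,\dots,c+1,\frac1{c+1})$. Nonsingular matrices $B_1$ as in Theorem~\ref{thm:pmup} exist. They are direct sums of antidiagonal blocks of order two, so they all have signature zero. Condition (ii) is vacuous, and $\mathcal B(Y_2,\Lambda_2)$ consists of the matrices $B_2(t)$. Thus the PMUP is solvable exactly when $\tau(t)=0$ for some full $t$, that is, when the instance is satisfiable.

Multiplication of $P$ by ${\rm i}$ gives the $H$-palindromic case. For the real orthogonal case, replace each entry $\alpha+{\rm i}\beta$ of $A,Q,X,J$ by $\bigl[\begin{smallmatrix}\alpha&-\beta\\\beta&\alpha\end{smallmatrix}\bigr]$, and take $\tilde\Lambda_1=\diag(2,\frac12,\dots,2c+1,\frac1{2c+1})$. The eigenvalues remain simple, and both determinants in (i) equal $1$. The space $\mathcal B(Y_2,\Lambda_2)$ now consists of the matrices $B_2(t)\otimes I_2$, so the same equivalence holds.
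\end{proof}

\section{Examples}\label{sec:ex}

All computations in this section are exact.

\begin{example}
Let $n=3$, $d=4$, $J=\diag(2,3,4,5,6)$ and $X=[e_1,e_1,e_1,e_2,e_2]$. Then $(\rho_0,\rho_1,\rho_2,\rho_3)=(2,2,1,0)$. By Corollary~\ref{cor:free}, these five eigenpairs belong to a $T$-palindromic system but to no $T$-anti-palindromic one. A $T$-palindromic solution is
\[
P(\lambda)=\begin{bmatrix}0&0&(1+\lambda)\lambda^3f(1/\lambda)\\0&\lambda^2g(1/\lambda)g(\lambda)&0\\(1+\lambda)f(\lambda)&0&0\end{bmatrix},
\]
where $f=(\lambda-2)(\lambda-3)(\lambda-4)$ and $g=(\lambda-5)(\lambda-6)$.
\end{example}

\begin{example}
Condition (C4) cannot be omitted from the description of the parameter matrices. In the orthogonal case take $n=2$, $J=\diag(2,2,\frac12,\frac12)$ and $B=\bigl[\begin{smallmatrix}0&I_2\\I_2&0\end{smallmatrix}\bigr]$. Prescribe linearly independent first and fourth columns of $X$. Then $K=0$, conditions (C1)--(C3) hold, and $U=\operatorname{span}(e_1,e_4)$ is Lagrangian. The Lagrangian $M=\operatorname{span}(e_1,e_2)$ meets $U$ in a line and consists of eigenvectors of $J$. So (C4) fails, and no completion has this parameter matrix.
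\end{example}

\begin{example}
A solution may have to change the retained block of the parameter matrix. Let $(\star,\epsilon)=(H,-1)$ and
\[
Y_1=Y_2=I_2,\quad\Lambda_1=\diag({\rm i},-{\rm i}),\quad\Lambda_2=\diag(1,-1),\quad B=\diag(-I_2,I_2),\quad\tilde\Lambda_1=\diag(2,\tfrac12).
\]
The original block $B_2=I_2$ violates condition (i) of Theorem~\ref{thm:pmup}, so the construction in \cite[Theorem 4.2]{ZWM} gives no solution. However, $B_2=\diag(1,-1)$ satisfies all the conditions. A solution is given by \eqref{eq:AQ} with $\tilde Y_1=\bigl[\begin{smallmatrix}1&1\\1&{\rm i}\end{smallmatrix}\bigr]$ and $B_1=-\tilde Y_1^HB_2\tilde Y_1$. The new pair is minimal because $\det(\tilde Y_1\tilde\Lambda_1-\Lambda_2\tilde Y_1)=\frac32(1+{\rm i})$.
\end{example}

\begin{example}
Let $(\star,\epsilon)=(H,-1)$ and $\zeta=e^{{\rm i}\pi/4}$, and let $\Pi$ be a cyclic permutation matrix of order three. The data
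\[
X=[I_3,I_3],\qquad J=\diag(\zeta^2,\zeta,\zeta^4,\Pi),\qquad B=\diag(-I_3,I_3)
\]
define a system with simple eigenvalues. We replace $\Lambda_1=\zeta^2$ by a unimodular number $\mu\notin\sigma(\Lambda_2)$.

A $\Lambda_2$-invariant Hermitian form is the direct sum of a diagonal matrix of order two and a Hermitian circulant of order three. If it vanishes on $\ker Y_2$, the $(2,3)$ entry of the circulant is zero, so the circulant is scalar. It follows that $\mathcal B(Y_2,\Lambda_2)$ is spanned by $B_2=\diag(-I_2,I_3)$. Moreover,
\[
\det\bigl(Y_2(\Lambda_2-\mu I)B_2^{-1}Y_2^H\bigr)=\det\bigl(\Pi-\diag(\mu,\zeta,\zeta^4)\bigr)=1-\mu\zeta^5.
\]
By Theorem~\ref{thm:pmup}, the update is possible exactly when $\mu\ne\zeta^3$. For $\mu=\zeta^3$ the hypotheses of \cite[Theorem 4.2]{ZWM} hold with $\Phi=1$, yet no updated system exists. That theorem therefore needs the existence of the inverse in its formula as an additional hypothesis.
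\end{example}

\section{Conclusions}

The spectral decomposition of $(\star,\epsilon)$-palindromic systems does not require a complete standard pair. Theorems~\ref{thm:dec} and~\ref{thm:main} describe, in every degree, the systems with a given invariant pair whose matrix $J$ is nonsingular. For quadratics, Theorem~\ref{thm:comp} also allows the remaining Jordan structure to be prescribed, and so characterizes the solvability of the PMUP. Under \eqref{eq:sep}, Theorem~\ref{thm:np} shows that a random parameter matrix decides solvability in the three classes without a signature, while the problem is NP-hard in the other three. We have not obtained an analogue of Theorem~\ref{thm:comp} for degrees above two.

\begin{thebibliography}{99}
\bibitem{AT} M. Al-Ammari, F. Tisseur, Standard triples of structured matrix polynomials, Linear Algebra Appl. 437 (2012) 817--834.
\bibitem{BGR} J.A. Ball, I. Gohberg, L. Rodman, Interpolation of Rational Matrix Functions, Birkh\"auser, Basel, 1990.
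\bibitem{BM} L. Batzke, C. Mehl, On the inverse eigenvalue problem for $T$-alternating and $T$-palindromic matrix polynomials, Linear Algebra Appl. 452 (2014) 172--191.
\bibitem{CKLX} Y.-F. Cai, Y.-C. Kuo, W.-W. Lin, S.-F. Xu, Solutions to a quadratic inverse eigenvalue problem, Linear Algebra Appl. 430 (2009) 1590--1606.
\bibitem{CQ} Y. Cai, J. Qian, On some inverse eigenvalue problems of quadratic palindromic systems, arXiv:1606.03840, 2016.
\bibitem{ChuXu} M.T. Chu, S.-F. Xu, Spectral decomposition of real symmetric quadratic $\lambda$-matrices and its applications, Math. Comp. 78 (2009) 293--313.
\bibitem{CJRW} N. Cohen, C.R. Johnson, L. Rodman, H.J. Woerdeman, Ranks of completions of partial matrices, Oper. Theory Adv. Appl. 40 (1989) 165--185.
\bibitem{DDMP} F. De Ter\'an, F.M. Dopico, D.S. Mackey, V. Perovi\'c, Quadratic realizability of palindromic matrix polynomials, Linear Algebra Appl. 567 (2019) 202--262.
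\bibitem{GJ} M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.
\bibitem{GLR} I. Gohberg, P. Lancaster, L. Rodman, Matrix Polynomials, Academic Press, New York, 1982.
\bibitem{Kailath} T. Kailath, Linear Systems, Prentice-Hall, Englewood Cliffs, 1980.
\bibitem{MMMM} D.S. Mackey, N. Mackey, C. Mehl, V. Mehrmann, Structured polynomial eigenvalue problems: good vibrations from good linearizations, SIAM J. Matrix Anal. Appl. 28 (2006) 1029--1051.
\bibitem{Schwartz} J.T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, J. ACM 27 (1980) 701--717.
\bibitem{ZCLP} K. Zhao, L. Cheng, S. Li, W. Peng, Updating quadratic palindromic models with no spillover effect on unmeasured spectral data, arXiv:1708.03075, 2017.
\bibitem{ZWM} K. Zhao, X. Wang, X. Ma, A new approach for the model updating of $(\star,\epsilon)$-palindromic systems with no spill-over, arXiv:2605.00328, 2026.
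\bibitem{ZYL} K. Zhao, S. Yuan, Z. Liu, Spectral decomposition of $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomials, arXiv:2606.07176, 2026.
\end{thebibliography}
\end{document}
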